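\documentclass[aps,pra,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\cc}{\mathbf c}

\begin{document}

\title{A complete hierarchy of finite conditions for catalytic majorization,\\ with explicit catalysts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A probability vector $\x$ is trumped by $\y$ if $\y\otimes\z$ majorizes $\x\otimes\z$ for some catalyst $\z$. The standard characterization of this relation is a continuum of inequalities. We give a complete hierarchy of finite tests. Its $m$-th level, for $m\ge64$, consists of $O(m^2\log m)$ inequalities between R\'enyi power sums of prescribed orders. It applies to pairs of \emph{resolution} $m$, an explicit restriction on the dimension, the range of the entries and the gaps between the extreme entries. Every trumped pair of distinct vectors has finite resolution, and it has resolution $m$ if its entries are rational with a common denominator at most $2^m$. For pairs of resolution $m$, the inequalities are necessary for a catalyst of $m$ qubits and sufficient for an explicit catalyst of $O(m^3\log^2m)$ qubits. A catalyst for a rational trumped pair can therefore be found in time polynomial in the input length and in the number of qubits of the smallest catalyst. Moreover, one product of $O(m^3)$ two-qubit states exactly catalyzes every pair of resolution $m$ that has an $m$-qubit catalyst, and the order $m^3$ is optimal. In contrast, deciding whether a catalyst of dimension at most $d$ exists, with $d$ in binary, is NEXP-complete for rational vectors of one fixed dimension. The tests and catalysts extend to thermo-majorization of energy-diagonal states, with the size of a catalyst measured by its smallest Gibbs weight.
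\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Many physical processes run in one direction only, and for small systems that direction is often set by majorization~\cite{MOA}. This order decides which bipartite pure states can be converted into one another by local operations and classical communication (LOCC)~\cite{Nielsen}. A weighted version plays the same role in thermodynamics~\cite{HO}. A forbidden conversion can become possible in the presence of a catalyst, an auxiliary system that is returned exactly and without correlations~\cite{JP}. The resulting order is called catalytic majorization, or trumping.

Klimesh and Turgut characterized trumping by the R\'enyi entropies of all real orders~\cite{Klimesh,Turgut}, and their theorem underlies the second laws of quantum thermodynamics~\cite{Brandao}. It involves infinitely many comparisons, and Ref.~\cite{GourEtAl} asked for a criterion that can be decided by finite means. There are obstructions to any fixed finite list of monotones~\cite{Gour05,Hack}, and catalysts of unbounded dimension are needed~\cite{DK}. Elkouss, Maity, Nema and Strelchuk~\cite{EMNS} used symmetric polynomials of Kleme\v{s}~\cite{Klemes} to obtain finitely many sufficient conditions. They point out that these conditions miss some trumped pairs, do not produce a catalyst and do not bound its dimension. They also suggest that the latter problems may be intractable.

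Catalysts have been studied from two other directions. For each fixed catalyst dimension, existence can be decided in time polynomial in the dimension of the system~\cite{SDY}. Ref.~\cite{BR} asked whether the catalysis problem is efficiently solvable or NP-complete. Lower bounds on the dimension were given in Refs.~\cite{SG,GG}. The closest work to ours is that of Kim and Lee~\cite{KL}, who consider pairs whose normalized R\'enyi gaps are all at least a margin $\delta$. For fixed dimension and a fixed floor on the entries, they show that the worst pair needs $\Theta(\delta^{-1/2})$ catalyst qubits and that a catalyst common to all such pairs needs $\Theta(\delta^{-1})$. For entries at least $2^{-b}$, their common catalyst has $O(b^3/\delta)$ qubits. These bounds are sharp in the worst case, but they do not compare with the best catalyst of a given pair. The margin can be arbitrarily small while a catalyst of bounded dimension exists (Section~\ref{sec:examples}).

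Here we measure everything against the best catalyst of the pair. We work with pairs of resolution $m$ (Definition~\ref{def:res}), which include all trumped pairs of distinct rational vectors with a common denominator at most $2^m$. For $m\ge64$ we prove the following.
\begin{enumerate}
\item A list of $O(m^2\log m)$ inequalities, at R\'enyi orders that depend only on $m$, is necessary for an $m$-qubit catalyst and sufficient for an explicit catalyst of $O(m^3\log^2m)$ qubits (Theorem~\ref{th:main}). Every trumped pair of distinct vectors is certified at some level.
\item One state of $O(m^3)$ qubits can replace every $m$-qubit catalyst on all these pairs, and every state that does so has entanglement entropy $\Omega(m^3)$ (Theorem~\ref{th:universal}). Unlike the universal catalysts of Refs.~\cite{vDH,LS,DKMS}, it allows no error in the system or the catalyst.
\end{enumerate}
We also prove that no efficient test determines the smallest catalyst dimension exactly: the corresponding decision problem is NEXP-complete (Theorem~\ref{th:nexp}). Section~\ref{sec:thermo} carries the tests and catalysts over to thermodynamics and to coherence.

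\section{Majorization, catalysts and resolution}\label{sec:prelim}

Let $P_n$ be the set of probability vectors of length $n$ with nonincreasing entries. We write $\x\prec\y$ if $\sum_{i\le k}x_i\le\sum_{i\le k}y_i$ for all $k$. A probability vector $\z$ is a \emph{catalyst} for $(\x,\y)$ if $\x\otimes\z\prec\y\otimes\z$ after sorting, and we write $\x\prec_T\y$ if one exists. We say that $\z$ has $m$ qubits if its dimension is at most $2^m$. For LOCC all vectors are Schmidt vectors of pure states, and qubits are counted per party. Zero entries of a catalyst can be dropped. The symbols $\log$ and $\ln$ denote logarithms to base $2$ and $e$.

\begin{fact}[Hardy--Littlewood--P\'olya, see \cite{MOA}]\label{fact:hlp}
For nonnegative vectors of equal length and equal sum, $\x\prec\y$ if and only if $\sum_i\min\{x_i,u\}\ge\sum_i\min\{y_i,u\}$ for all $u>0$.
\end{fact}

By Fact~\ref{fact:hlp}, deleting an entry of $\x$ together with an equal entry of $\y$ does not change the set of catalysts. For $\x\ne\y$ we repeat this until no value occurs in both vectors. We call the result the \emph{reduced pair}, keep the letters $\x,\y,n$ for it, and do not renormalize. Its extreme entries are $x_{\max},x_{\min},y_{\max},y_{\min}$, where the minima may be zero. Trumping requires
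\begin{equation}\label{eq:extreme}
y_{\max}>x_{\max},\qquad x_{\min}>y_{\min}.
\end{equation}
Indeed, the weak inequalities follow from $\x\otimes\z\prec\y\otimes\z$, and reduction excludes equality.

Throughout, $m\ge64$ is an integer and $D=2^m$.

\begin{definition}\label{def:res}
A pair $\x\ne\y$ has resolution $m$ if its reduced pair satisfies
\[
n\le D,\qquad y_{\max}\ge e^{1/D}x_{\max},\qquad x_{\min}>0,\qquad x_{\min}\ge e^{1/D}y_{\min},
\]
and all its nonzero entries are at least $e^{-D}y_{\max}$.
\end{definition}

Resolution $m$ implies resolution $m+1$, and every pair satisfying \eqref{eq:extreme} has resolution $m$ for large $m$. If the entries are rational with a common denominator at most $D$, then \eqref{eq:extreme} already implies resolution $m$. This is because nonzero entries are at least $1/D$, and distinct nonzero entries differ by a factor of at least $D/(D-1)\ge e^{1/D}$.

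Our conditions involve the following functions of $p>0$, defined from the reduced pair:
\begin{equation}\label{eq:Phi}
\Phi_+(p)=\frac{\sum_iy_i^p-\sum_ix_i^p}{p(p-1)\,y_{\max}^p},\qquad
\Phi_-(p)=\frac{\sum_iy_i^{-p}-\sum_ix_i^{-p}}{p(p+1)\,y_{\min}^{-p}}.
\end{equation}
The value $\Phi_+(1)$ is defined by continuity. Positivity of $\Phi_\pm(p)$ is the Klimesh--Turgut inequality of order $\pm p$. \emph{If $y_{\min}=0$, all objects and conditions with subscript $-$ are omitted.} We will not use the Klimesh--Turgut theorem.

\section{A complete hierarchy of finite conditions for trumping of state vectors}\label{sec:main}

The conditions ask that the gaps \eqref{eq:Phi} are not too small and do not vary too quickly along a geometric grid of orders.

\begin{definition}\label{def:test}
Let $r=\lceil10^4\,m\ln m\rceil$, and let $p_k=2^{k/r}$ for the integers $-14mr\le k\le3mr$. A pair satisfies $\mathcal C_m$ if, for $\Phi=\Phi_+$ and $\Phi=\Phi_-$,
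\begin{equation}\label{eq:test}
\Phi(p_k)\ge2^{-8m},\qquad
2^{-200m/r}\le\frac{\Phi(p_{k+1})}{\Phi(p_k)}\le2^{200m/r}
\end{equation}
whenever the indices lie in this range.
\end{definition}

Our catalysts are tensor powers of the $40m$-qubit vector
\begin{equation}\label{eq:cat}
\cc_m=\bigotimes_{l=-25m}^{15m-1}\frac{\bigl(1,\;e^{-2^l}\bigr)}{1+e^{-2^l}}.
\end{equation}
By binary expansion, its entries are proportional to $e^{-jh}$, with $h=D^{-25}$ and $0\le j<D^{40}$. It is thus the Schmidt vector both of a product of two-qubit states and of a truncated two-mode squeezed vacuum.

Geometric catalysts have appeared before, in an example of Daftuar (see~\cite[Sec.~8]{Klemes}) and in Ref.~\cite{GOC}. Kleme\v{s} showed that his full family of polynomial inequalities implies a form of catalysis by one continuous exponential catalyst~\cite{Klemes}. Taking many copies amounts to repeated integration, whose use to detect positivity goes back to Laguerre, Fekete and P\'olya~\cite{FP}. The link between trumping, convolutions and Laplace transforms is also known~\cite{Turgut,PP,DE,KL}. The new point is that the number of copies is controlled by the size of \emph{any} catalyst that works.

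We first state four lemmas. Call $f:\mathbb R\to\mathbb R$ \emph{admissible} if
\[
f=0\text{ on }(-\infty,0],\qquad f(t)\ge t/2\text{ on }[0,1/D],\qquad |f|\le D,\qquad f\text{ is $D$-Lipschitz}.
\]
Write $\hat f(p)=\int_0^\infty f(t)e^{-pt}\,dt$ for $\operatorname{Re}p>0$. The \emph{profiles} of a reduced pair are
\[
f_+(t)=\sum_i\Bigl[\min\Bigl\{1,\frac{x_ie^t}{y_{\max}}\Bigr\}-\min\Bigl\{1,\frac{y_ie^t}{y_{\max}}\Bigr\}\Bigr],\qquad
f_-(t)=f_+(T-t),\qquad T=\ln\frac{y_{\max}}{y_{\min}}.
\]

\begin{lemma}\label{lem:profile}
Let $(\x,\y)$ have resolution $m$. Then $f_\pm$ are admissible and $\hat f_\pm=\Phi_\pm$. If $y_{\min}>0$, then $f_+$ is supported in $[0,T]$ and $T\le D$. If $y_{\min}=0$, then $f_+\ge1$ on $[D,\infty)$. A vector with entries $z_j=z_{\max}e^{-t_j}$ is a catalyst if and only if
\begin{equation}\label{eq:conv}
\sum_jf_+(t-t_j)\ge0\qquad\text{for all }t\in\mathbb R.
\end{equation}
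In that case the same inequality holds for $f_-$ with the shifts $\max_lt_l-t_j$.
\end{lemma}

\begin{proof}
Each minimum in $f_+$ takes values in $[0,1]$ and is nondecreasing and $1$-Lipschitz. Hence $|f_+|\le n$ and $f_+$ is $n$-Lipschitz. Since the two vectors have equal sums,
\[
f_+(t)=\sum_i\bigl[(y_ie^t/y_{\max}-1)_+-(x_ie^t/y_{\max}-1)_+\bigr].
\]
This vanishes for $t\le0$. For $0\le t\le1/D$ the $\x$ terms vanish, so $f_+(t)\ge e^t-1$.

If $y_{\min}>0$, all the minima equal $1$ for $t\ge T$, and those belonging to $\x$ do so for $t\ge T-1/D$. Thus $f_-(t)\ge1-e^{-t}\ge t/2$ on $[0,1/D]$. If $y_{\min}=0$ and $t\ge D$, the minima belonging to $\x$ equal $1$ and one belonging to $\y$ is zero.

For $0\le v\le1$ and $p>1$ we have $\int_0^\infty(ve^t-1)_+e^{-pt}dt=v^p/[p(p-1)]$. This gives $\hat f_+=\Phi_+$ by analytic continuation. If $y_{\min}>0$, then $\hat f_+$ is entire and $\hat f_-(p)=e^{-pT}\hat f_+(-p)=\Phi_-(p)$. Finally, \eqref{eq:conv} is Fact~\ref{fact:hlp} for $\x\otimes\z$ and $\y\otimes\z$ at $u=y_{\max}z_{\max}e^{-t}$, and the last claim follows by reflection.
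\end{proof}

The next lemma is the key step. A small catalyst limits the growth of the R\'enyi gap at \emph{complex} orders, relative to the gap itself, however small that gap is.

\begin{lemma}\label{lem:growth}
Let $f$ be admissible. Suppose that $S(t)=\sum_jw_jf(t-t_j)\ge0$ for all $t$, where $\min_jt_j=0$, $w_j\ge1$ and $\sum_jw_j\le D$. Then for $D^{-14}\le p\le D^3$ and complex $|\zeta|\le1/4$,
\begin{equation}\label{eq:growth}
\hat f(p)\ge2D^{-8},\qquad |\hat f(p(1+\zeta))|\le\hat f(p)\,e^{170m|\zeta|}.
\end{equation}
\end{lemma}

\begin{proof}
We have $\hat S=\hat fZ$ with $Z(p)=\sum_jw_je^{-pt_j}$, and $1\le Z\le D$ on the positive axis. On $[0,1/D]$ every term of $S$ is nonnegative, so $S(t)\ge t/2$ there. Put $a=\min\{1/D,1/p\}$. Since $0\le S\le D^2$,
\[
\hat S(p)\ge\frac{a^2}{4e},\qquad \hat S(p/2)\le\frac{2D^2}{p}.
\]
As $a\ge D^{-3}$, we get $\hat f(p)\ge D^{-7}/(4e)\ge2D^{-8}$. As $pa^2\ge D^{-16}$, we get $\hat S(p/2)\le D^{19}\hat S(p)$. Also $Z(p/2)\le DZ(p)$.

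Let $U(\zeta)=\hat S(p(1+\zeta))/\hat S(p)$ and $V(\zeta)=Z(p(1+\zeta))/Z(p)$. Laplace transforms of positive measures are log-convex. Hence, on a circle $|\zeta|=\varrho\le1/2$,
\[
|U|\le\frac{\hat S(p(1-\varrho))}{\hat S(p)}\le D^{38\varrho},\qquad |V|\le D^{2\varrho}.
\]
The function $V$ may have zeros, but by Jensen's formula the mean of $\ln|V|$ over the circle is nonnegative. Since
\[
\ln^+|U/V|\le\ln^+|U|+\ln^+|V|-\ln|V|,
\]
the mean of $\ln^+|U/V|$ is at most $40\varrho\ln D$. The quotient $U/V=\hat f(p(1+\zeta))/\hat f(p)$ is analytic, so $\ln^+|U/V|$ is subharmonic. At $|\zeta|=\varrho/2$ the Poisson kernel is at most $3$. Therefore $\ln|U(\zeta)/V(\zeta)|\le240|\zeta|\ln D\le170m|\zeta|$.
\end{proof}

Call an admissible $f$ \emph{$A$-regular} if, for $D^{-13}\le p\le D^2$ and $|\zeta|\le1/4$,
\begin{equation}\label{eq:regular}
\hat f(p)\ge\tfrac12D^{-8},\qquad |\hat f(p(1+\zeta))|\le4\hat f(p)\,e^{A|\zeta|}.
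\end{equation}
Regularity can be read off from finitely many real orders, and it makes our catalyst work. These two statements are proved in Appendix~\ref{app:A}.

\begin{lemma}\label{lem:sampling}
If $f$ is admissible and $\Phi=\hat f$ satisfies \eqref{eq:test}, then $f$ is $(r/8)$-regular.
\end{lemma}

\begin{lemma}\label{lem:catalyst}
Let $(\x,\y)$ have resolution $m$, and let $f_\pm$ be $A$-regular with $A\ge100m$. If $K$ is an integer with $400A^2\le K<D$, then $\cc_m^{\otimes(K+1)}$ is a catalyst for $(\x,\y)$.
\end{lemma}

We can now prove the main result.

\begin{theorem}\label{th:main}
Let $m\ge64$ and let $(\x,\y)$ have resolution $m$.
\begin{enumerate}
\item[(a)] If the pair has a catalyst of $m$ qubits, then it satisfies $\mathcal C_m$.
\item[(b)] If the pair satisfies $\mathcal C_m$, then $\cc_m^{\otimes(7r^2+1)}$ is a catalyst. This vector has $O(m^3\log^2m)$ qubits.
\end{enumerate}
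Consequently, for any distinct $\x,\y\in P_n$, we have $\x\prec_T\y$ if and only if, for some $m\ge64$, the pair has resolution $m$ and satisfies $\mathcal C_m$.
\end{theorem}

\begin{proof}
(a) By Lemma~\ref{lem:profile}, Lemma~\ref{lem:growth} applies to $f_\pm$ with all $w_j=1$. Letting $\zeta\to0$ through real values of either sign gives $|p\,\Phi_\pm'(p)|\le170m\,\Phi_\pm(p)$ on $[D^{-14},D^3]$. Hence
\begin{equation}\label{eq:slack}
\Phi_\pm(p_k)\ge2\cdot2^{-8m},\qquad
2^{-170m/r}\le\frac{\Phi_\pm(p_{k+1})}{\Phi_\pm(p_k)}\le2^{170m/r},
\end{equation}
which is stronger than \eqref{eq:test}.

(b) By Lemma~\ref{lem:sampling}, the profiles are $(r/8)$-regular. For $m\ge64$ we have $400(r/8)^2\le7r^2<D$, so Lemma~\ref{lem:catalyst} applies.

For the last statement, one direction is (b). For the other, take $m$ so large that the pair has resolution $m$ and an $m$-qubit catalyst, and use (a).
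\end{proof}

\begin{corollary}\label{cor:algorithm}
Let $\x\ne\y$ in $P_n$ be rational with a common denominator at most $2^b$, and let $m\ge\max\{b,64\}$. In time polynomial in $n$ and $m$, one can either certify that no $m$-qubit catalyst exists, or certify that $\cc_m^{\otimes(7r^2+1)}$ is a catalyst. In particular, if $\x\prec_T\y$ and the smallest catalyst has $q$ qubits, then a catalyst of $O((b+q)^3\log^2(b+q))$ qubits, given as a list of its two-level factors, can be found in time polynomial in $n$, $b$ and $q$.
\end{corollary}

\begin{proof}
Reduce the pair. If \eqref{eq:extreme} fails, there is no catalyst. Otherwise the pair has resolution $m$. Enclose each $\Phi_\pm(p_k)$ in an interval of length $D^{-10}$. This needs $O(m)$ bits of precision, since only powers of numbers in $[0,1]$ occur and $|p_k(p_k\pm1)|\ge D^{-15}$ for $k\ne0$. The value $\Phi_+(1)$ is computed from $(\sum_iy_i\ln y_i-\sum_ix_i\ln x_i)/y_{\max}$.

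If the intervals prove \eqref{eq:test}, apply Theorem~\ref{th:main}(b). They do prove it whenever \eqref{eq:slack} holds, so otherwise there is no $m$-qubit catalyst. For the last claim, increase $m$ from $\max\{b,64\}$ until the test succeeds.
\end{proof}

\section{Universal catalysts and smallest catalysts}\label{sec:size}

The catalyst in Theorem~\ref{th:main} does not depend on the pair. Call a vector \emph{$m$-universal} if it catalyzes every pair of resolution $m$ that has an $m$-qubit catalyst. To bound the size of such a vector from below, we use the following family.

Let $\nu\ge2$ be an integer, $a=\nu^2$ and $0<\lambda\le2$. Put $\mathbf v=(1+\lambda/4,\,1-\lambda/4)$ and $\mathbf 1=(1,1)$. Up to sorting and normalization, let
\begin{equation}\label{eq:family}
\begin{aligned}
\y&:\quad a\text{ copies of }\mathbf v,\quad 4a-1\text{ copies of }e^{-\lambda}\mathbf 1,\quad 4a\text{ copies of }e^{-2\lambda}\mathbf v,\\
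\x&:\quad a\text{ copies of }\mathbf 1,\quad 4a-1\text{ copies of }e^{-\lambda}\mathbf v,\quad 4a\text{ copies of }e^{-2\lambda}\mathbf 1.
\end{aligned}
\end{equation}
The profile $f_0$ of $(\mathbf 1,\mathbf v)$ is nonnegative and supported in $[0,\lambda]$. The profile of \eqref{eq:family} is
\begin{equation}\label{eq:familyprofile}
f_+(t)=af_0(t)-(4a-1)f_0(t-\lambda)+4af_0(t-2\lambda).
\end{equation}

\begin{lemma}\label{lem:family}
The pair \eqref{eq:family} has a catalyst of $30\nu$ qubits. It has resolution $m$ if $18a\le D$ and $\lambda\ge8/D$.
\end{lemma}

\begin{proof}
Let $\ell=5\nu$. Put $q_j=(\ell^2-j^2)^2$ for $|j|\le\ell$ and $q_j=0$ otherwise. Let $\z$ contain $Q_j=2^{j+\ell}q_j$ entries proportional to $e^{-j\lambda}$. Its dimension is at most $\ell^42^{2\ell}\le2^{30\nu}$. By \eqref{eq:conv} and \eqref{eq:familyprofile}, it is a catalyst provided that, for all $j$,
\[
aQ_{j+1}-(4a-1)Q_j+4aQ_{j-1}=2^{j+\ell}\bigl[q_j+2a(q_{j+1}-2q_j+q_{j-1})\bigr]\ge0.
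\]
This is clear for $|j|\ge\ell$. For $|j|<\ell$ the second difference is $12j^2+2-4\ell^2$. It can be negative only if $j^2<\ell^2/3$, and then $q_j\ge4\ell^4/9\ge8a\ell^2$.

Before normalization, $x_{\max}=1$, $y_{\max}=1+\lambda/4$, $x_{\min}=e^{-2\lambda}$ and $y_{\min}=e^{-2\lambda}(1-\lambda/4)$. The length is $18a-2$. The claim on the resolution follows from $\ln(1+\lambda/4)\ge\lambda/8$.
\end{proof}

\begin{theorem}\label{th:universal}
Let $m\ge64$ and $K=(4000m)^2$. The vector $\cc_m^{\otimes(K+1)}$ is $m$-universal. Every $m$-universal vector has Shannon entropy at least $\frac{m}{18}\lfloor m/30\rfloor^2$ bits. Hence the smallest $m$-universal vector has $\Theta(m^3)$ qubits.
\end{theorem}

\begin{proof}
If a pair of resolution $m$ has an $m$-qubit catalyst, its profiles are $200m$-regular by Lemma~\ref{lem:growth}. Lemma~\ref{lem:catalyst} then gives the first claim.

For the lower bound we use the curvature inequality of Kim and Lee~\cite[Eq.~(7)]{KL}, applied over an exponentially long range of orders. Let $\mathbf u$ be $m$-universal and put $Z(p)=\sum_ju_j^p$. Let $\nu=\lfloor m/30\rfloor$ and $a=\nu^2\ge4$. Define $v_0\in(0,1/2]$ by $\cosh v_0=1+1/(2a)$.

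Fix $p_0\in[1,\sqrt D]$ and take $\lambda=(\ln2+v_0)/p_0$. By Lemma~\ref{lem:family}, $\mathbf u$ catalyzes \eqref{eq:family}. By \eqref{eq:conv}, the function $\hat f_+Z$ is therefore log-convex. From \eqref{eq:familyprofile},
\[
\hat f_+(p)=\hat f_0(p)\,e^{-p\lambda}E(p\lambda-\ln2),\qquad E(v)=1+4a(\cosh v-1).
\]
At $v_0$ we have $E=3$, $E''=4a+2$ and $(E')^2=16a+4$, so $(\ln E)''=-(4a-2)/9$. Also $(\ln\hat f_0)''$ is the variance of a distribution on $[0,\lambda]$, and so is at most $\lambda^2/4$. Thus
\[
(\ln Z)''(p_0)\ge\lambda^2\Bigl(\frac{4a-2}{9}-\frac14\Bigr)\ge\frac{a\lambda^2}{4}\ge\frac{a}{9p_0^2}.
\]
The entropy in nats of the distribution $u_j^p/Z(p)$ is $\ln Z-p(\ln Z)'$. It is nonnegative and has derivative $-p(\ln Z)''$. Its value at $p=1$ is therefore at least $\int_1^{\sqrt D}a\,dp/(9p)=(am/18)\ln2$.
\end{proof}

Without the restriction on the resolution, $p_0$ could be arbitrarily large and this integral would diverge. So no finite vector replaces all $m$-qubit catalysts on all pairs.

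Corollary~\ref{cor:algorithm} leaves a polynomial gap between the number of qubits it rules out and the number it achieves. An efficient method cannot find the exact optimal dimension.

\begin{theorem}\label{th:nexp}
There is a constant $n_0$ for which the following problem is NEXP-complete: given rational $\x,\y\in P_{n_0}$ and an integer $d$ in binary, decide whether $(\x,\y)$ has a catalyst of dimension at most $d$.
\end{theorem}

The proof is in Appendix~\ref{app:B}. It builds a pair for which the spectrum of any catalyst of dimension at most $N^2$ encodes a tiling of the $N\times N$ square. Since $\mathrm{NP}\ne\mathrm{NEXP}$~\cite{Cook}, the problem is unconditionally outside NP, and hence outside P.

\section{Finite conditions for trumping in thermodynamics and coherence}\label{sec:thermo}

\subsection{Energy-diagonal states}

Let $g$ be the Gibbs vector of a system, and let $q_\rho,q_\sigma$ be the populations of two states diagonal in the energy eigenbasis. Form the measures
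\[
\xi_\rho=\sum_ig_i\,\delta_{q_{\rho,i}/g_i},\qquad \xi_\sigma=\sum_ig_i\,\delta_{q_{\sigma,i}/g_i}.
\]
Then $\rho$ thermo-majorizes $\sigma$ if and only if $\int\min\{v,u\}\,d\xi_\sigma(v)\ge\int\min\{v,u\}\,d\xi_\rho(v)$ for all $u>0$~\cite{MOA}. This is the condition for converting $\rho$ into $\sigma$ by thermal operations to arbitrary accuracy~\cite{HO}.

Suppose that $\xi_\rho\ne\xi_\sigma$. Subtract their common part, and rescale both so that the lightest remaining atom has weight $1$. Let $y_i$ and $x_i$ be the positions of the remaining atoms of $\xi_\rho$ and $\xi_\sigma$, respectively. Let $n$ be the total weight of either measure. If no atom was shared, then $n\le1/\min_ig_i$. We define the resolution, $\Phi_\pm$, $f_\pm$ and $\mathcal C_m$ as before, with each term of a sum multiplied by the weight of its atom.

A diagonal catalyst with Gibbs vector $g^C$ has \emph{size} $m$ if $\min_jg^C_j\ge2^{-m}$. For a trivial Hamiltonian this means that it has $m$ qubits.

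\begin{theorem}\label{th:thermo}
Let $m\ge64$ and let the diagonal pair $(\rho,\sigma)$ have resolution $m$.
\begin{enumerate}
\item[(a)] If $\rho\otimes\chi$ thermo-majorizes $\sigma\otimes\chi$ for a diagonal catalyst $\chi$ of size $m$, then $\mathcal C_m$ holds. Moreover, $\chi$ can be replaced by $\cc_m^{\otimes((4000m)^2+1)}$ with trivial Hamiltonian.
\item[(b)] If $\mathcal C_m$ holds, then $\cc_m^{\otimes(7r^2+1)}$ with trivial Hamiltonian is a catalyst.
\end{enumerate}
\end{theorem}

\begin{proof}
The properties of the profiles in Lemma~\ref{lem:profile} used only the resolution, the equality of the total weights and of the weighted sums, and the fact that $y_{\max}$ and $y_{\min}$ have weight at least $1$. They therefore hold here.

Write the nonzero ratios $\chi_j/g^C_j$ as $z_{\max}e^{-t_j}$. Zero ratios contribute nothing to either side of the thermo-majorization inequality. Hence $\chi$ is a catalyst if and only if $\sum_jg^C_jf_+(t-t_j)\ge0$ for all $t$. For a catalyst of size $m$, the weights $w_j=Dg^C_j$ satisfy the hypotheses of Lemma~\ref{lem:growth}. For a trivial Hamiltonian, the criterion is \eqref{eq:conv}. The proofs of Lemmas~\ref{lem:sampling} and~\ref{lem:catalyst} involve only the profiles, so the proofs of Theorem~\ref{th:main}(a),(b) and of the first claim of Theorem~\ref{th:universal} apply unchanged.
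\end{proof}

The Gibbs weights may be irrational. No embedding or rational approximation is needed.

\subsection{Pure states with coherence}

A pure state can be converted into another by incoherent operations exactly when the vector of squared moduli of its amplitudes is majorized by that of the target~\cite{DBG,Zhu}. Catalysis by pure states is therefore trumping~\cite{BSW}, and we obtain the following.

\begin{corollary}
Theorems~\ref{th:main}, \ref{th:universal} and~\ref{th:nexp} hold for pure states and pure catalysts under incoherent operations. The explicit catalysts are products of single-qubit states.
\end{corollary}

\section{Examples}\label{sec:examples}

\emph{Small margins with small catalysts.} Take $\nu=2$ in \eqref{eq:family} and let $\lambda\to0$. The vectors have length $70$, and $\x\nprec\y$ because the profile \eqref{eq:familyprofile} takes negative values. By Lemma~\ref{lem:family}, a catalyst of $60$ qubits exists for every $\lambda$. The margin of Ref.~\cite{KL} is at most $\ln(y_{\max}/x_{\max})\le\lambda/4$, so the margin bounds guarantee nothing better than order $\lambda^{-1/2}$ qubits. The resolution is $O(\log(1/\lambda))$, so the pair-independent catalyst of Theorem~\ref{th:universal} has $O(\log^3(1/\lambda))$ qubits.

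\emph{Systems of many parts.} Let $\x$ and $\y$ be tensor products of $N$ vectors of bounded length, all with one common denominator at most $2^b$. Suppose that they have equal length and satisfy \eqref{eq:extreme} before reduction. The pair then has resolution $\max\{Nb,64\}$. Reduction does not change $y_{\max}$, $y_{\min}$ or the differences in \eqref{eq:Phi}, and power sums factorize. Hence, for any $m\ge\max\{Nb,64\}$, the test of Corollary~\ref{cor:algorithm} takes time polynomial in $m$, although the dimension is exponential in $N$.

\section{Discussion}

We have shown that finitely many R\'enyi orders certify every exact catalytic transformation between distinct probability vectors. The number of orders, and the number of qubits of the catalyst they supply, are polynomial in the resolution of the pair and in the number of qubits of its best catalyst. Up to this overhead, no design of the catalyst is needed, since a fixed product of two-qubit states suffices. Finding the exact smallest dimension is provably intractable.

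The constants are large and have not been optimized, so the results concern scaling. Failure of $\mathcal C_m$ excludes only $m$-qubit catalysts, and we do not claim a procedure that halts on every pair that is not trumped. We do not know whether the factor $\log^2m$ in Theorem~\ref{th:main} is needed, or whether pair-dependent catalysts can be found efficiently with a smaller exponent. Mixed entangled states, and thermal operations on states with coherence, lie outside our method.

\appendix

\section{Proofs of Lemmas~\ref{lem:sampling} and~\ref{lem:catalyst}: from the finite conditions to the catalyst}\label{app:A}

\subsection{From real orders to complex orders}

\begin{proof}[Proof of Lemma~\ref{lem:sampling}]
Put $\varphi(w)=\hat f(e^w)$, $I=[-14\ln D,\,3\ln D]$, $A=200m$, $A_1=r/16$ and $\Delta=(\ln2)/r$. The points $w_k=\ln p_k$ form a grid of spacing $\Delta$ in $I$. By \eqref{eq:test},
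\begin{equation}\label{eq:grid}
\varphi(w_k)\ge D^{-8},\qquad \varphi(w_l)\le\varphi(w_k)\,e^{A|w_l-w_k|}.
\end{equation}
Since $|\hat f(p)|\le D/\operatorname{Re}p$, we have $|\varphi|\le D^{16}$ at all complex points within distance $1$ of $I$. Since $3+\ln200\le2\ln64$, we have $A(3+\ln A)\le600m\ln m\le A_1$.

\emph{Claim.} Suppose that $[c-1,c+1]\subset I$, $V\ge D^{-8}$, and $|\varphi(c+s)|\le Ve^{A|s|}$ for real $|s|\le1$. Then for complex $w$,
\begin{equation}\label{eq:claim}
|\varphi(c+w)|\le\tfrac32Ve^{A_1|w|}\quad(|w|\le1),\qquad
|\varphi(c+w)-\varphi(c)|\le\tfrac14V\quad(|w|\le\Delta).
\end{equation}

To prove this, write $w=\varrho e^{i\theta}$ in the upper half-disc and consider the harmonic function
\[
\Gamma(w)=\operatorname{Re}w-\tfrac2\pi\operatorname{Im}(w\ln w)+2\operatorname{Im}w
=\varrho\Bigl[\bigl(1-\tfrac{2\theta}{\pi}\bigr)\cos\theta+\tfrac2\pi\sin\theta\,\ln\tfrac1\varrho+2\sin\theta\Bigr].
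\]
It equals $|w|$ on the diameter. On the arc it is at least $(1-\sin\theta)^2+2\sin\theta\ge1$, while $\ln|\varphi(c+w)/V|\le24\ln D\le A$. The maximum principle gives
\[
\ln\frac{|\varphi(c+w)|}{V}\le A\Gamma(w)\le A\varrho(3+\ln A)+A\varrho\ln\frac1{A\varrho}\le A_1\varrho+\frac1e.
\]
The lower half-disc follows by complex conjugation. As $e^{1/e}<3/2$, this is the first bound in \eqref{eq:claim}. Schwarz's lemma on the disc of radius $1/A_1$ then gives $|\varphi(c+w)-\varphi(c)|\le(1+\frac32e)VA_1|w|$. Since $A_1\Delta=(\ln2)/16$, the second bound follows. This proves the claim.

Now let $D^{-13}\le p\le D^2$, and choose a grid point $w_k$ within $\Delta$ of $\ln p$. Let $Q$ be the maximum of $|\varphi(w)|e^{-A|w-w_k|}$ over $I$, attained at $w_*$. Since $Q\ge D^{-8}$ and $|\varphi|\le D^{16}$, we have $|w_*-w_k|\le1$. By maximality and the triangle inequality, the claim applies with $c=w_*$ and $V=|\varphi(w_*)|$. Take a grid point $w_l$ between $w_k$ and $w_*$ and within $\Delta$ of $w_*$. By \eqref{eq:claim} and \eqref{eq:grid},
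\[
\tfrac34|\varphi(w_*)|\le\varphi(w_l)\le\varphi(w_k)e^{A|w_*-w_k|},
\]
so $Q\le\frac43\varphi(w_k)$.

The claim therefore applies with $c=w_k$ and $V=\frac43\varphi(w_k)$. It gives $\hat f(p)\ge\frac23\varphi(w_k)\ge\frac12D^{-8}$. For $|\zeta|\le1/4$ we have $|\ln(1+\zeta)|\le2|\zeta|$, so it also gives
\[
|\hat f(p(1+\zeta))|\le2\varphi(w_k)\,e^{A_1(\Delta+2|\zeta|)}\le4\hat f(p)\,e^{r|\zeta|/8}.\qedhere
\]
\end{proof}

\subsection{Positivity after repeated integration}

\begin{lemma}\label{lem:integral}
Let $f$ be $A$-regular with $A\ge100m$, and let $K$ be an integer with $400A^2\le K<D$. Then for $1/D\le s\le D^{13}$,
\[
W(s):=\int_0^sf(t)\,(1-t/s)^K\,dt\ge D^{-9}.
\]
\end{lemma}

\begin{proof}
Put $p=K/s\in[D^{-13},D^2]$ and $\psi(w)=e^w(1-w/K)^K=\sum_j\psi_jw^j$. Then
\[
W(s)=\int_0^\infty f(t)\,e^{-pt}\,\psi(pt)\,\mathbf 1[pt\le K]\,dt,\qquad \psi_0=1,\quad \psi_1=0.
\]
For complex $v$ we have $|1-v|^2\le\exp(-2\operatorname{Re}v+|v|^2)$. Hence $|\psi(w)|\le e^{|w|^2/(2K)}$ for all $w$. Let $J=25m$ and $R=\sqrt{JK}$, and note that $K\ge64J$. Cauchy's estimate at the radii $\sqrt{jK}$ and $R$ gives
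\[
|\psi_j|\le\Bigl(\frac{e}{jK}\Bigr)^{j/2}\quad(j\ge1),\qquad |\psi_j|\le e^{J/2}R^{-j}\quad(j\ge0).
\]

We first show that, for all $w\ge0$,
\begin{equation}\label{eq:remainder}
\Bigl|\psi(w)\mathbf 1[w\le K]-\sum_{j<J}\psi_jw^j\Bigr|\le3\,(4w/R)^J.
\end{equation}
If $w\le R/2$, the left side is the tail of the series, which is at most $2e^{J/2}(w/R)^J$. If $w\ge R/2$, the first term lies in $[0,1]$ and the sum has modulus at most $2e^{J/2}(2w/R)^J$. Both cases give \eqref{eq:remainder}.

Let $M_j=\int_0^\infty f(t)(pt)^je^{-pt}dt$. By \eqref{eq:remainder},
\[
\Bigl|W(s)-\sum_{j<J}\psi_jM_j\Bigr|\le\frac{3D}{p}\,J!\,\Bigl(\frac4R\Bigr)^J\le3D^{14}\Bigl(\frac{16J}{K}\Bigr)^{J/2}\le3D^{-11}.
\]
Up to sign, $M_j$ is the $j$-th derivative of $\zeta\mapsto\hat f(p(1+\zeta))$ at $0$. For $2\le j<J$, Cauchy's estimate at radius $j/A\le1/4$ and \eqref{eq:regular} give
\[
|M_j|\le4\hat f(p)\,j!\,(eA/j)^j\le4\hat f(p)(eA)^j.
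\]
Since $eA\sqrt{e/(2K)}\le1/6$, we get $\sum_{2\le j<J}|\psi_jM_j|\le\frac2{15}\hat f(p)$. As $M_0=\hat f(p)\ge\frac12D^{-8}$, it follows that $W(s)\ge\frac{13}{30}D^{-8}-3D^{-11}\ge D^{-9}$.
\end{proof}

\subsection{The finite catalyst}

\begin{fact}[\cite{Hoggar}]\label{fact:logconcave}
The convolution of two finite positive log-concave sequences is log-concave.
\end{fact}

\begin{proof}[Proof of Lemma~\ref{lem:catalyst}]
Recall that $h=D^{-25}$. The entries of $\cc_m^{\otimes(K+1)}$ are proportional to $e^{-jh}$, for $0\le j\le L:=(K+1)(D^{40}-1)$. The multiplicity $\mu_j$ is the coefficient of $X^j$ in $(1+X+\dots+X^{D^{40}-1})^{K+1}$. Thus $\mu_j=\mu_{L-j}$, the sequence is log-concave, and $\mu_j=\binom{j+K}{K}$ for $j<D^{40}$. By Lemma~\ref{lem:profile}, we must show that
\[
S(t)=\sum_j\mu_jf_+(t-jh)\ge0\qquad\text{for all }t.
\]

\emph{Case 1: $t\le1/D$.} Every term is nonnegative.

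\emph{Case 2: $1/D\le t\le D^{13}$.} Only indices $j\le t/h<D^{40}$ contribute, and there are at most $2t/h$ of them. For these indices,
\[
0\le K!\,(h/t)^K\mu_j-(jh/t)^K\le(1+Kh/t)^K-1\le2K^2h/t.
\]
Hence $hK!\,(h/t)^KS(t)$ differs from $h\sum_{j\ge0}(jh/t)^Kf_+(t-jh)$ by at most $4DK^2h$. The latter is a Riemann sum for $W(t)=\int_0^t(u/t)^Kf_+(t-u)\,du$. The integrand vanishes for $u\ge t$ and has Lipschitz constant $D+DK/t$, so the Riemann sum has error at most $2h(Dt+DK)$. The two errors add up to at most $8D^{-11}$. Lemma~\ref{lem:integral} gives $S(t)>0$.

For the remaining cases put $j_0=D^{38}/2$, so that $j_0h=D^{13}/2$.

\emph{Case 3: $t>D^{13}$ and $y_{\min}>0$.} By symmetry, $S(Lh+T-t)=\sum_j\mu_jf_-(t-jh)$. Cases 1 and 2, applied to $f_-$, therefore cover $t\ge Lh+T-D^{13}$.

For the other $t$, only indices with $jh\in[t-T,t]$ contribute, and these lie in $[j_0,L-j_0]$. On that range, log-concavity and symmetry give
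\[
\Bigl|\ln\frac{\mu_{j+1}}{\mu_j}\Bigr|\le\ln\frac{\mu_{j_0+1}}{\mu_{j_0}}\le\frac K{j_0}.
\]
Let $\mu_*$ be one of the contributing multiplicities. Since $(T/h)(K/j_0)\le2D^{-11}$, all of them satisfy $|\mu_j/\mu_*-1|\le3D^{-11}$. There are at most $2D/h$ of them, and $f_+$ is $D$-Lipschitz, so
\[
\frac{hS(t)}{\mu_*}\ge h\sum_{j\in\mathbb Z}f_+(t-jh)-6D^{-9}\ge\int_0^Tf_+-2D^2h-6D^{-9}.
\]
Finally, $\int_0^Tf_+\ge\hat f_+(D^{-13})-D^{-13}DT^2\ge\frac12D^{-8}-D^{-10}$. Hence $S(t)>0$.

\emph{Case 4: $t>D^{13}$ and $y_{\min}=0$.} Let $B_j=\sum_{i\le j}\mu_i$ for $j\ge0$. This sequence is log-concave, by Fact~\ref{fact:logconcave} applied to $\mu$ and an arbitrarily long constant sequence. It equals $\binom{j+K+1}{K+1}$ for $j<D^{40}$. Thus $\ln(B_{j+1}/B_j)\le(K+1)/j_0$ for $j\ge j_0$.

Put $i=\lfloor t/h\rfloor$ and $i'=i-D/h\ge j_0$. Then $B_i/B_{i'}\le\exp(2D^{-11})<1+1/D$. Since $f_+\ge1$ on $[D,\infty)$ and $f_+\ge-D$ everywhere, we get $S(t)\ge B_{i'}-D(B_i-B_{i'})>0$.
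\end{proof}

\section{Proof of Theorem~\ref{th:nexp}: catalysts of prescribed dimension}\label{app:B}

For membership in NEXP, guess the orderings of the entries of $\x\otimes\z$ and $\y\otimes\z$. These orderings and the majorization inequalities form a linear program in $\z$, of size polynomial in $d$ and the input length. For hardness we reduce from the following problem.

\begin{fact}[{\cite[Theorem~2.2]{GI}}]\label{fact:tiling}
There is a fixed finite set of tiles, with fixed horizontal and vertical compatibility relations and a designated corner tile, for which the following problem is NEXP-complete. Given $N$ in binary, decide whether the $N\times N$ grid has a compatible tiling with the corner tile in its four corners.
\end{fact}

We may assume $N\ge3$. Put $d=N^2$ and $\mathcal E=\{1,\,N,\,d-N,\,d-1\}$.

\subsection{From tilings to words}

A letter consists of a tile, a flag (left, inner or right), a bit (marked or unmarked) and one of nine colours. Let $\Sigma$ be the set of letters. For $e\in\mathcal E$, let $R_e$ be the set of pairs of letters that have different colours and satisfy the following.
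\begin{itemize}
\item For $e=1$: the second letter is unmarked, and it is left exactly when the first is right. Unless the first is right, the tiles are horizontally compatible.
\item For $e=N$: the flags agree and the tiles are vertically compatible.
\item For $e=d-N$: the first letter is left exactly when it is marked. If it is left or right, both tiles are the corner tile.
\item For $e=d-1$: the first letter is marked.
\end{itemize}
A word $w_0\dots w_{d-1}$ is \emph{valid} if $(w_j,w_{j+e})\in R_e$ whenever $e\in\mathcal E$ and $j+e<d$.

In a valid word, position $0$ is the only marked one, and hence the only left one among the first $N$. So the left positions are the multiples of $N$, and the right positions are those congruent to $-1$ modulo $N$. Cutting the word into rows of length $N$ gives a tiling as in Fact~\ref{fact:tiling}. Conversely, a tiling gives a valid word. The colours can be chosen greedily, since each position must differ from at most eight others.

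\subsection{From words to lists of integers}

Identify $\Sigma$ with $\{1,\dots,|\Sigma|\}$, and write $\langle a,b\rangle=4d(10^b-10^a)$. Define
\begin{align*}
S_0&=\{\langle a,b\rangle+i:\ a,b\in\Sigma,\ i\in\mathbb Z,\ |i|<d\},\\
S_e&=\{\langle a,b\rangle+e:\ (a,b)\in R_e\}\cup\{\langle a,b\rangle+e-d:\ a,b\in\Sigma\}\qquad(e\in\mathcal E).
\end{align*}
Call a nonempty list of at most $d$ integers \emph{closed} if, for every member $t$, at least $d$ members lie in $t+S_0$ and at least one lies in $t+S_e$ for each $e\in\mathcal E$. Members are counted with multiplicity.

\begin{lemma}\label{lem:closed}
A valid word gives a closed list of distinct integers. Every closed list gives a valid word.
\end{lemma}

\begin{proof}
For a valid word, the list $t_j=j+4d\cdot10^{w_j}$ is closed.

Conversely, a closed list has exactly $d$ members, and all their differences lie in $S_0$. Translate it so that it contains $0$. Each member is then $\pi+\langle a,b\rangle$ with $|\pi|<d$. We call $\pi$ its position and $v=\mathbf e_b-\mathbf e_a\in\mathbb Z^\Sigma$ its label, where the $\mathbf e_a$ are unit vectors.

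Suppose that two members, with data $(\pi,v)$ and $(\pi',v')$, differ by $i+\langle a,b\rangle$ with $|i|<d$. Then $\pi-\pi'-i$ is a multiple of $4d$ of modulus below $3d$, so $\pi-\pi'=i$. The integer vector $v-v'-(\mathbf e_b-\mathbf e_a)$ has entries of modulus at most $3$ and is orthogonal to $(10^c)_{c\in\Sigma}$. So it is zero, and $v-v'=\mathbf e_b-\mathbf e_a$.

In particular, positions differ by less than $d$. Renumber them so that the smallest is $0$. A member at position $j<d-1$ needs a neighbour through $S_1$, which must be at position $j+1$ because $j+1-d<0$. So each position $0,\dots,d-1$ occurs exactly once. Let $v_j$ be the label at position $j$.

Two nonzero labels $\mathbf e_b-\mathbf e_a$ and $\mathbf e_{b'}-\mathbf e_{a'}$ have a difference of $\ell_1$ norm at most $2$, so $a=a'$ or $b=b'$. If two distinct ones share $a$, all the others share it too, since no label can have two different values of $b$. Otherwise they all share $b$. Hence there is a word $w$ such that either $v_j=\mathbf e_{w_j}-\mathbf e_a$ for all $j$, or $v_j=\mathbf e_b-\mathbf e_{w_j}$ for all $j$.

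If $j+e<d$, the neighbour of position $j$ through $S_e$ must be at position $j+e$. So $v_{j+e}-v_j=\mathbf e_{b'}-\mathbf e_{a'}$ with $(a',b')\in R_e$, and $a'\ne b'$ because the colours differ. In the first case $(w_j,w_{j+e})=(a',b')$, so $w$ is valid. In the second case $(w_{j+e},w_j)=(a',b')$, so the reversal of $w$ is valid.
\end{proof}

\subsection{From lists to catalysts}

Rename the five sets $S^{(0)}=S_0,S^{(1)},\dots,S^{(4)}$, and put $k_0=d$ and $k_1=\dots=k_4=1$. Let $\Lambda$ be the largest modulus of their elements. Put
\[
Y=10\Lambda,\qquad \eta=\frac1{10d},\qquad \theta=\frac{\eta}{100Y},\qquad \omega=\frac{\theta\eta}{10d}.
\]
For unnormalized $\x,\y$ of equal length and sum, let
\[
G(u)=\sum_i\bigl[\min\{x_i,u\}-\min\{y_i,u\}\bigr],\qquad F(s)=\frac{G(e^{\theta s})}{\omega e^{\theta s}}.
\]
By Fact~\ref{fact:hlp}, a vector with entries proportional to $e^{\theta t_j}$ is a catalyst if and only if
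\begin{equation}\label{eq:F}
\sum_jF(s-t_j)\ge0\qquad\text{for all }s.
\end{equation}

Appending $\alpha\le\beta$ to $\x$ and $\alpha-c\omega,\ \beta+c\omega$ to $\y$ adds to $G$ a trapezoid of height $c\omega$ on $[\alpha,\beta]$, with support $[\alpha-c\omega,\beta+c\omega]$. Exchanging the roles of $\x$ and $\y$ subtracts it. Given $0<c\le d$ and $[s_1,s_2]\subset[-5Y,5Y]$, choose rational $\alpha,\beta$ with
\[
\theta^{-1}\ln\alpha\in[s_1-\eta/2,\,s_1],\qquad \theta^{-1}\ln\beta\in[s_2,\,s_2+\eta/2].
\]
The contribution to $F$ then lies in $[0,c(1+\eta)]$ everywhere, is at least $c(1-\eta)$ on $[s_1,s_2]$, and vanishes outside $[s_1-\eta,s_2+\eta]$. We call it a bump of height $c$ on $[s_1,s_2]$.

For each $i=0,\dots,4$, subtract a bump of height $k_i-\frac12$ on the single point $iY$. For each maximal run $I$ of consecutive integers in $S^{(i)}$, regarded as a real interval, add a bump of height $1$ on $iY-I+[-\eta,\eta]$. The added bumps have disjoint supports. The number of bumps is bounded independently of $N$, and all entries can be computed in polynomial time with $O(\log N)$ bits. Normalizing, sorting and padding with zeros gives $\x,\y\in P_{n_0}$ for a constant $n_0$.

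Suppose that a tiling exists, and let $(t_j)$ be a closed list of distinct integers. The integers $t_j+iY$ are all distinct, so for each $s$ at most one subtracted bump contributes to \eqref{eq:F}. If one does, then $|s-t_j-iY|\le\eta$ for some $i,j$. Each member in $t_j+S^{(i)}$ then contributes at least $1-\eta$ through an added bump. The sum is at least
\[
k_i(1-\eta)-(k_i-\tfrac12)(1+\eta)>0.
\]
So there is a catalyst of dimension $d$.

Conversely, suppose that at most $d$ real numbers $t_j$ satisfy \eqref{eq:F}. Take $s=t_j+iY$. Since $(k_i-1)(1+\eta)<(k_i-\frac12)(1-\eta)$, there are at least $k_i$ indices $l$ for which $s-t_l$ lies in the support of an added bump. For $i=0$ and the smallest $t_j$ we have $s-t_l\le0$, so these bumps come from $S^{(0)}$. Hence there are exactly $d$ numbers, all within $\Lambda+1$ of each other. As $Y=10\Lambda$, it follows that for every $i$ and $j$ the bumps in question come from $S^{(i)}$. So, for at least $k_i$ indices $l$, the difference $t_l-t_j$ is within $2\eta$ of a run of $S^{(i)}$.

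Any $d$ points of $\mathbb R/\mathbb Z$ leave a gap of length at least $1/d$. After a common translation, every $t_j$ is therefore at distance at least $1/(2d)>2\eta$ from the integers. Whenever $t_l-t_j$ is within $2\eta$ of a run, $\lfloor t_l\rfloor-\lfloor t_j\rfloor$ then belongs to that run. Thus $(\lfloor t_j\rfloor)$ is a closed list, and Lemma~\ref{lem:closed} gives a valid word, hence a tiling. This proves Theorem~\ref{th:nexp}.\hfill$\square$

\end{document}
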